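# Limit laws and confidence intervals for optimal stopping and switching from one sampled path of a Lévy process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the value of a path-dependent stopping or switching problem, optimized over all adapted strategies, from one discretely observed trajectory of a Lévy process with unknown triplet. The problem has a finite horizon, finitely many modes and rewards with a square-integrable envelope. A change of mode can be forced only at finitely many fixed dates. Suppose that the sampling interval $h_n$ tends to zero, the record length $T_n=nh_n$ tends to infinity, and the time discretization error is $o(T_n^{-1/2})$. We prove that dynamic programming on the permutations of the observed increments has a limit law at rate $\sqrt{T_n}$. The limit is the supremum of a Gaussian process, and the estimator is asymptotically normal and efficient whenever the value is pathwise differentiable. We construct a strategy with expected regret $o(T_n^{-1/2})$ and show that no faster rate holds for all Lévy processes. We also obtain confidence intervals that are asymptotically exact under each fixed law. No Markov structure of the payoff, margin condition or uniqueness of the optimizer is required. For American options with bounded Lipschitz payoffs, the results hold for every Lévy process in every dimension if $nh_n^2\to0$. The main tool is a transfer theorem that reproduces the performance of any fitted rule on a new path, with an error bound free of the sampling frequency.

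*Keywords:* Lévy processes; quasi-process; optimal stopping; optimal switching; regret; semiparametric efficiency.

*MSC2020:* **62M05**; 60G40, 60G51, 62G20.

## 1 Introduction

Exercise rules for options and dividend policies of insurers solve control problems driven by a process whose law is unknown. Often the only information on this law is one discretely sampled record. For Lévy processes, Shimizu and Shiraishi [16] proposed to permute the observed increments and to optimize the average reward of the resulting *quasi-processes*. They proved consistency for a finite-dimensional parameter, such as a threshold (see also [17]), and left the distribution theory for stopped functionals open. For a general Lévy process or a path-dependent payoff, however, the best strategy need not be of threshold type. We therefore ask whether one record supports inference on the optimum over *all* adapted strategies.

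Let $X$ be a Lévy process in $\mathbb R^d$ with $X_0=u$, Gaussian covariance $\Sigma$, Lévy measure $\nu$ and augmented filtration $(\mathcal F_t)$. The unit of time is the horizon of the decision problem. A controller occupies one of $M\ge2$ modes and starts from a mode $s_{-1}$. A move from $s$ to $s'$ at time $t\in[0,1]$ pays $g_t(s,s')\in[-\infty,\infty)$, a known Borel function of $X|_{[0,t]}$. The value $-\infty$ forbids the move.

Fix an integer $m_0\ge1$ and call the multiples of $1/m_0$ *audit dates*. At all other times $g_t(s,s)=0$. At an audit date, staying may be rewarded or forbidden, and we require only that some move be allowed from each mode. A running reward fits this scheme if its integral from time zero is charged on entering a mode and paid on leaving it or at time 1.

For a multiple $m$ of $m_0$, put $t_k=k/m$. Let $\Pi_m$ consist of the sequences $\pi=(s_0,\dots,s_m)$ of allowed moves in which $s_k$ is a function of $X|_{[0,t_k]}$ and of an independent uniform randomizer. With $\Pi=\bigcup_m\Pi_m$, the reward, the value and the regret are
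$$
R_\pi=\sum_{k=0}^m g_{t_k}(s_{k-1},s_k),\qquad V=\sup_{\pi\in\Pi}\mathbb E R_\pi,\qquad \rho(\pi)=V-\mathbb ER_\pi. \tag{1.1}
$$
The regret of a data-dependent strategy is computed on an independent path, with the data held fixed.

Optimal stopping of a payoff process $G$ is the case $M=2$, $s_{-1}=0$, with $g_t(0,1)=G_t$, $g_t(1,0)=-\infty$, $g_1(0,0)=G_1$ and all other payoffs zero. If $G$ is right-continuous and $\sup_t|G_t|$ is integrable, then $V$ is the supremum of $\mathbb EG_\tau$ over all stopping times $\tau\le1$.

Limit laws for estimated optimal values were obtained by Shapiro [15] for static programs and by Milz and Shapiro [10] for discrete-time Markov control. They rest on functional central limit theorems under compactness and Lipschitz conditions. In our setting even the uniform law of large numbers fails (Remark 2.1). For treatment rules, Luedtke and van der Laan [9] showed that a regret of smaller order than the sampling error gives confidence intervals without uniqueness. Such fast regret is usually derived from margin or growth conditions; see also Wang, Blanchet and Glynn [21].

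Finite-sample guarantees are known for product distributions under finite support or monotonicity [5], and for Markov decision processes with i.i.d. exogenous inputs [12, 20]. Data-driven reflection strategies are studied in [4]. These results do not give a limit law for (1.1), where the number of decision times diverges and the state is the whole past.

**Our contribution.** We estimate $V$ by the value $\widehat V_n$ of the same control problem with the noise drawn without replacement from the $n$ observed increments. The maximizing rule is defined only on quasi-paths. We turn it into a strategy $\widehat\pi$ for a new path by a randomized imitation scheme.

**Theoretical properties.** Assume high-frequency, long-term sampling, a square-integrable reward envelope $F$, and a discretization error $o(T_n^{-1/2})$. These are conditions (HFLT), (E) and (D) of Section 4. We prove the following.

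1. We have $\sqrt{T_n}(\widehat V_n-V)\leadsto\sup_{f\in\mathcal K}\xi(f)$. Here $\xi$ is Gaussian, and $\mathcal K$ is the compact set of limiting influence functions of nearly optimal strategies (Theorem 4.1). If $V$ is pathwise differentiable, $\widehat V_n$ is asymptotically normal and efficient (Corollary 4.1).
2. The regret satisfies $\sqrt{T_n}\,\mathbb E\rho(\widehat\pi)\to0$ (Theorem 4.2). No procedure achieves a faster rate for all Lévy processes (Proposition 4.1).
3. A Student interval of length $O_p(T_n^{-1/2})$ covers $V$ with asymptotically exact probability under each fixed law, whether or not the optimizer is unique (Theorem 4.3).

The proofs use a finite-sample bound of order $\|F\|_2\sqrt{(\log M)/T_n}$ for problems on the sampling grid (Theorem 3.2). It contains no factor, even logarithmic, in the number of decision times, so it survives the limit $h_n\to0$.

Several ingredients are borrowed. Replacing a rule by its conditional transition probabilities goes back to Derman and Strauch [6]. Selecting one observation from each pair is the device of Steinke and Zakynthinou [18]. Inequality (3.3) is a variant of the Hellinger chain rule of Jayram [8], and (3.5) is the level-one inequality [11, Section 5.4]. Lemma 4.1 is the martingale duality of Rogers [14] and Brown, Smith and Sun [2], obtained by Rao's compactness argument [13].

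**Practical implications and limitations.** The results attach an error bar to a price or a firm value without a model for the jumps or a shape for the exercise region. They are statistical results: exact computation of the estimators takes exponential time in general.

Section 2 defines the procedures and Section 3 proves the transfer theorem. Section 4 contains the limit theorems and lower bounds. Examples follow in Section 5, and Section 6 concludes.

### Notation

- We write $\leadsto$ for convergence in law, $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $y_{1:k}=(y_1,\dots,y_k)$.
- Let $B$ be the standard Brownian motion of dimension $\operatorname{rank}\Sigma$ that drives $X$, and let $\widetilde N$ be the compensated jump measure. For $f=(f^c,f^J)$ in the separable Hilbert space $\mathbb H=\mathbb R^{\operatorname{rank}\Sigma}\oplus L^2(\nu)$, put
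$$I_t(f)=f^c\cdot B_t+\int_0^t\!\!\int f^J(z)\,\widetilde N(dv,dz).$$
This is a centered Lévy process with variance $t|f|^2$.
- For a square-integrable $G$, define $\Gamma G\in\mathbb H$ by $\langle\Gamma G,f\rangle=\mathbb E[G\,I_1(f)]$. Then $|\Gamma G|\le\|G\|_2$.
- The centered Gaussian process $\xi$ on $\mathbb H$ has covariance $\langle f,f'\rangle$.

## 2 Value estimators and strategies via quasi-processes

The record is sampled at intervals $h=h_n=1/m$, where $m=m_n$ is a multiple of $m_0$. It consists of the i.i.d. pieces
$$Z_i=(X_{(i-1)h+v}-X_{(i-1)h})_{0\le v\le h},\qquad i=1,\dots,n,$$
whose common law we call $\mu$. Only their endpoints, the increments, need to be observed. A strategy is used on an independent path with pieces $Y_1,\dots,Y_m$. By concatenation, we regard an $\mathcal F_{t_k}$-measurable variable as a Borel function of $k$ pieces.

**Definition 2.1.** A *grid problem* is a family of Borel payoffs $g_k(s,s';y_{1:k})\in[-\infty,\infty)$, $0\le k\le m$, such that some move is always allowed from each mode. Its strategies, its reward $R$ and its value $V_m$ are defined as in (1.1), on this one grid. A function $F(y_{1:m})$ is an *envelope* if every finite sum $\sum_{k=i}^jg_k(s_{k-1},s_k;y_{1:k})$ has absolute value at most $F$.

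Let $N\ge m$ and $Z=(Z_1,\dots,Z_N)$. The permutation average of a function $G$ of $N$ pieces is
$$\widehat P_NG=\frac1{N!}\sum_{i}G(Z_{i(1)},\dots,Z_{i(N)}),$$
where $i$ runs over all permutations. A path functional uses the first $m$ arguments, and any randomizer is integrated out.

**Definition 2.2.** An *$N$-rule* is an allowed sequence of modes $\sigma_0(z),\dots,\sigma_m(z)$, Borel in $z=(z_1,\dots,z_N)$, such that $\sigma_k$ is symmetric in $z_{k+1},\dots,z_N$. We put $\sigma_{-1}=s_{-1}$.

Thus a rule knows the past and the unordered collection of unused pieces. Every strategy is a rule once its randomizer is fixed. Let $z^{j\leftrightarrow i}$ be $z$ with coordinates $j$ and $i$ exchanged, and define
$$
\begin{aligned}
v_m(s;z)&=\max_{s'}g_m(s,s';z_{1:m}),\\
v_k(s;z)&=\max_{s'}\Big\{g_k(s,s';z_{1:k})+\frac1{N-k}\sum_{i>k}v_{k+1}(s';z^{k+1\leftrightarrow i})\Big\}.
\end{aligned}
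$$
Each $v_k$ is symmetric in the coordinates after $k$. Starting at $s_{-1}$ and always taking the first maximizer, in a fixed ordering of the modes, gives the *fitted rule*. Backward induction shows that it attains the maximum in
$$
\widehat V_N:=v_0(s_{-1};Z)=\max_{N\text{-rules }\sigma}\widehat P_NR_\sigma. \tag{2.1}
$$

To act on a new path, arrange $2N$ observed pieces in pairs $\mathbf Z_i=(Z_i^+,Z_i^-)$, $i\le N$. Let $\mathbb P_\varepsilon$ denote probability over independent fair signs $\varepsilon_i$, with everything else fixed, and put
$$w_k=(Y_1,\dots,Y_k,Z_{k+1}^{\varepsilon_{k+1}},\dots,Z_N^{\varepsilon_N}).$$

**Definition 2.3.** The *imitation* of an $N$-rule $\sigma$ moves at time $t_k$ from $s$ to $s'$ with probability
$$q_k(s'\mid s)=\mathbb P_\varepsilon\big(\sigma_k(w_k)=s'\mid\sigma_{k-1}(w_k)=s\big).$$
If the conditioning event is empty, it makes the first allowed move. The imitation of the fitted rule is denoted by $\widehat\pi_N$.

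In words, we complete the observed history by one piece from each remaining pair, refit, and copy a fit that would have led to the current mode. If the payoffs depend only on increments, so do $\widehat V_N$ and $\widehat\pi_N$.

We use two consequences of the Hoeffding decomposition [19, Sections 11.4 and 12.3]. If $G$ is a centered square-integrable function of $Y_{1:m}$ and $G^{(1)}(y)=\sum_{k=1}^m\mathbb E[G\mid Y_k=y]$, then
$$
\|\widehat P_NG\|_2\le\sqrt{\frac mN}\,\|G\|_2,\qquad
\Big\|\widehat P_NG-\frac1N\sum_{i=1}^NG^{(1)}(Z_i)\Big\|_2\le\frac mN\|G\|_2. \tag{2.2}
$$
Indeed, averaging multiplies the squared norm of the degree-$j$ part of the symmetrized kernel by $\binom mj/\binom Nj\le(m/N)^j$.

**Remark 2.1.** Suppose the increments have no atoms, $m$ is even, and stopping pays 1 at time $1/2$ and 0 otherwise. Stop at time $1/2$ exactly when the first increment equals an observed one. This strategy has permutation average 1 and expected reward 0. Hence $\sup_\pi|\widehat P_NR_\pi-\mathbb ER_\pi|=1$ for every sample size.

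## 3 Transfer from quasi-processes to a new path

Put $\chi(x)=(x-1)^2/(x+1)$ for $x\ge0$.

**Theorem 3.1.** Let $\sigma$ be any $N$-rule of a grid problem, with $N\ge2m$, and let $s_0,\dots,s_m$ be the modes of its imitation. There is a variable $L\ge0$ with $\mathbb EL=1$ such that, for every $k$,
$$
(Y_{1:k},s_{k-1},s_k)\text{ under }\mathbb Q=L\cdot\mathbb P\quad\text{has the law of}\quad(Z_{1:k},\sigma_{k-1}(Z),\sigma_k(Z))\text{ under }\mathbb P, \tag{3.1}
$$
and
$$
\mathbb E\chi(L)\le\frac{32\,m\log M}N. \tag{3.2}
$$

*Proof.* We first construct $L$. For $k<m$, put $O_k=(Y_{1:k},\mathbf Z_{k+2},\dots,\mathbf Z_N)$, and define the following functions of $O_k$:
$$
p_k(s\mid y)=\mathbb P_\varepsilon\big(\sigma_k(Y_{1:k},y,Z_{k+2}^{\varepsilon_{k+2}},\dots,Z_N^{\varepsilon_N})=s\big),\qquad
\bar p_k(s)=\int p_k(s\mid y)\,\mu(dy).
$$
Let $\ell_k=p_k(s_k\mid Y_{k+1})/\bar p_k(s_k)$, with $\ell_k=1$ if the denominator vanishes. Put $L_k=\prod_{j<k}\ell_j$ and $L=L_m$.

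Let $\mathcal G_k$ be generated by the data, $Y_{1:k}$ and $s_{0:k}$. Since $Y_{k+1}$ is independent of $\mathcal G_k$, $(L_k)$ is a martingale. Under $\mathbb Q$, the conditional density of $Y_{k+1}$ given $\mathcal G_k$ is $\ell_k$ with respect to $\mu$, and the modes are still drawn from the kernels $q_k$.

Write $H_k=(Y_{1:k},\mathbf Z_{k+1},\dots,\mathbf Z_N)$. We claim that, under $\mathbb Q$, the vector $H_k$ has its $\mathbb P$-law, and that $(s_{k-1},s_k)$ given $H_k$ has the $\mathbb P_\varepsilon$-law of $(\sigma_{k-1}(w_k),\sigma_k(w_k))$.

This holds for $k=0$ by definition. If it holds for $k$, then $s_k$ given $H_k$ has the law
$$\beta(s)=\tfrac12\{p^+(s)+p^-(s)\},\qquad p^\pm(s)=p_k(s\mid Z_{k+1}^\pm).$$
Integrating out $\mathbf Z_{k+1}$ shows that $s_k$ given $O_k$ has law $\bar p_k$. Consequently $(O_k,Y_{k+1},s_k)$ has the $\mathbb Q$-law
$$\mathbb P(O_k\in do)\,\mu(dy)\,p_k(s\mid y).$$
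Now $(O_k,Y_{k+1})$ is $H_{k+1}$, and $p_k(\cdot\mid Y_{k+1})$ is the $\mathbb P_\varepsilon$-law of $\sigma_k(w_{k+1})$. Applying $q_{k+1}$ proves the claim for $k+1$. Since $w_k$ is an i.i.d. sample from $\mu$ under $\mathbb P$, (3.1) follows.

We turn to (3.2). From $\chi(x)=x-3+4/(x+1)$ we obtain, for $x,\ell\ge0$,
$$
\chi(x\ell)-\chi(x)-\chi'(x)\,x(\ell-1)=\frac{4x^2(\ell-1)^2}{(x+1)^2(x\ell+1)}\le4x\chi(\ell).
$$
The derivative $\chi'$ is bounded and $\mathbb E[\ell_k\mid\mathcal G_k]=1$. Therefore
$$
\mathbb E\chi(L)\le4\sum_{k<m}\mathbb E[L_k\chi(\ell_k)]. \tag{3.3}
$$

Fix $k$, read $0/0$ as 0, and put $b_i(s)=\mathbb E_\varepsilon[\varepsilon_i\mid\sigma_k(w_k)=s]$ for $i>k$. Then $p^+-p^-=2\beta b_{k+1}$. The claim gives the first equality below. The inequality is Jensen's, applied to $Z_{k+1}^-$ and the convex function $c\mapsto(a-c)^2/(a+c)$:
$$
\mathbb E[L_k\chi(\ell_k)]=\mathbb E\sum_s\frac{(p^+-\bar p_k)^2}{p^++\bar p_k}
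\le\mathbb E\sum_s\frac{(p^+-p^-)^2}{p^++p^-}=2\,\mathbb E\sum_s\beta(s)\,b_{k+1}(s)^2. \tag{3.4}
$$
If $\beta(s)>0$, the vector $b=(b_i(s))_{i>k}$ satisfies
$$e^{|b|^2}\le\mathbb E_\varepsilon[e^{b\cdot\varepsilon}\mid\sigma_k(w_k)=s]\le e^{|b|^2/2}/\beta(s).$$
It follows that
$$
\sum_s\beta(s)\sum_{i>k}b_i(s)^2\le2\sum_s\beta(s)\log\frac1{\beta(s)}\le2\log M. \tag{3.5}
$$
The pairs are i.i.d. and $\sigma_k$ is symmetric in the coordinates after $k$. Hence all indices $i>k$ contribute the same expectation to the left side of (3.5). Thus (3.4) is at most $4\log M/(N-k)\le8\log M/N$, and (3.3) gives (3.2). ∎

**Theorem 3.2.** Consider a grid problem with envelope $F\in L^2$, and let $T=Nh\ge2$. Then
$$
V_m-\mathbb ER_{\widehat\pi_N}\le8\|F\|_2\sqrt{\frac{\log M}T},\qquad
\mathbb E|\widehat V_N-V_m|\le10\|F\|_2\sqrt{\frac{\log M}T}.
$$

*Proof.* Write $R=R_{\widehat\pi_N}$. Applying (3.1) to each term of the reward gives $\mathbb E[LR]=\mathbb E\widehat V_N$. With $k=m$ it also gives $\mathbb E[LF^2]=\mathbb EF^2$. By the Cauchy–Schwarz inequality,
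$$
\mathbb E\widehat V_N-\mathbb ER\le\{\mathbb E\chi(L)\}^{1/2}\{\mathbb E(L+1)F^2\}^{1/2}\le8\|F\|_2\sqrt{(\log M)/T}.
$$
Let $\pi^*$ attain $V_m$; it exists by backward induction. By (2.1), $\widehat V_N\ge\widehat P_NR_{\pi^*}$, so $\mathbb ER\le V_m\le\mathbb E\widehat V_N$. This proves the first bound. Moreover,
$$\mathbb E|\widehat V_N-V_m|\le(\mathbb E\widehat V_N-V_m)+\|\widehat P_NR_{\pi^*}-V_m\|_2,$$
and the last term is at most $\|F\|_2/\sqrt T$ by (2.2). For the second bound, the additional $N$ pieces are needed only in the proof. ∎

## 4 Main results for stopping and switching

We return to (1.1). The statistician uses *working payoffs* $g^n_k$, which are computed from the increments and forbid the same moves as $g_{t_k}$. With a continuous record one may take $g_k^n=g_{t_k}$. Let $R^n$ be the working reward, and define the discretization error
$$
\eta_n=\sup_{\pi\in\Pi}\inf_{\pi'\in\Pi_m}\mathbb E(R_\pi-R_{\pi'})^+ +\mathbb E\max_{\mathbf s}|R^n(\mathbf s)-R(\mathbf s)|,
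$$
where $\mathbf s$ runs over the allowed mode sequences on the sampling grid. In Sections 4.1–4.3 we assume:

**(HFLT)** $h_n\to0$ and $T_n=nh_n\to\infty$.

**(E)** One variable $F\in L^2$ is an envelope for the payoffs $(g_{t_k})$ on every grid.

**(D)** $\sqrt{T_n}\,\eta_n\to0$.

Throughout, $N=N_n\le n$ and $T=Nh\to\infty$. The estimator $\widehat V_N$, the fitted rule $\sigma$ and the strategy $\widehat\pi_N$ are computed from the working payoffs. We write $\xi_n(f)=I_T(f)/\sqrt T$, evaluated on the record. Then $\|\xi_n(f)\|_2=|f|$, and the finite-dimensional laws of $\xi_n$ converge to those of $\xi$.

### 4.1 Dual martingales and influence functions

**Lemma 4.1.** There are centered square-integrable martingales $D(s)$, one for each mode, with the following property. On any grid, put $d_k(s)=D_{t_{k+1}}(s)-D_{t_k}(s)$. Then, almost surely, every allowed mode sequence satisfies
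$$
A(\mathbf s):=V+\sum_{k<m}d_k(s_k)-R(\mathbf s)\ge0. \tag{4.1}
$$
Write this as $R_\pi=V+D_\pi-A_\pi$ for a strategy $\pi$. Then $\mathbb EA_\pi=\rho(\pi)$, and the family $\{A_\pi^2:\pi\in\Pi\}$ is uniformly integrable.

*Proof.* For rational $t$ and large $j$, let $W^j_t(s)$ be the optimal conditional reward from mode $s$, just before the decision at $t$, on the grid of mesh $1/j!$. It increases with $j$, because staying is free at the added times. Also $|W_t^j(s)|\le\mathbb E_tF$.

The limit $W$ satisfies $W_0(s_{-1})=V$ and $W_1(s)=\max_{s'}g_1(s,s')$. For rational $t<t'$ with no audit date strictly between them, it also satisfies
$$
W_t(s)\ge g_t(s,s')+\mathbb E_tW_{t'}(s'). \tag{4.2}
$$

Fix a mode and suppress it from the notation. On the grid of mesh $1/j!$, let $v^+$ be the successor of $v$, and put
$$c_v=W_v-\mathbb E_vW_{v^+},\qquad D^j_t=\sum_{v<t}(W_{v^+}-\mathbb E_vW_{v^+})=W_t-W_0+\sum_{v<t}c_v.$$
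By (4.2), $c_v\ge0$ outside the audit dates, and always $|c_v|\le2\mathbb E_vF$.

Let $\sum'$ omit the audit dates, and put $C=\sum'c_v$ and $F^*=\sup_t\mathbb E_tF\in L^2$. Telescoping gives $\mathbb E_v\sum'_{v'\ge v}c_{v'}\le2(m_0+1)F^*$. Hence
$$
\mathbb EC^2\le2\,\mathbb E{\sum_v}'c_v{\sum_{v'\ge v}}'c_{v'}\le4(m_0+1)\|C\|_2\|F^*\|_2.
$$
Thus $D_1^j(s)$ is bounded in $L^2$. Take weak limits $D_1(s)$ along a common subsequence, and set $D_t(s)=\mathbb E_tD_1(s)$.

Let $t<t'$ be neighbors on a fixed grid. For large $j$,
$$
W_{t'}(s')-D^j_{t'}(s')+D^j_t(s')=\mathbb E_tW_{t^+}(s')-\sum_{t<v<t'}c_v(s')\le W_t(s)-g_t(s,s').
$$
On the event that the move is allowed, this inequality passes to the weak limit. Summing along a mode sequence and using $W_1(s)\ge g_1(s,s')$ proves (4.1).

Finally, $D_\pi$ is a sum of $M$ martingale transforms with multipliers in $\{0,1\}$, so it has mean zero. Split each $D_1(s)$ into a bounded part and a part that is small in $L^2$. The transforms of the first part are uniformly bounded in $L^4$ by Burkholder's inequality [3]. Those of the second part are uniformly small in $L^2$. Hence $\{D_\pi^2\}$ is uniformly integrable, and so is $\{A_\pi^2\}$ by (E). ∎

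Put $c_0^2=\sum_s\mathbb ED_1(s)^2$, so that $\|D_\pi\|_2\le c_0$. Fix an orthonormal basis $(\varphi_j)$ of $\mathbb H$. Identify $\mathbb R^r$ with the span of its first $r$ elements, and write $f^{[r]}$ for the projection of $f$ on this span. If $\mathbb H$ is finite-dimensional, $r\to\infty$ means $r=\dim\mathbb H$.

Let $\iota(Y_k)\in\mathbb R^r$ be the increment of $(I(\varphi_j))_{j\le r}$ over the piece $Y_k$. It is centered, and its covariance is $h$ times the identity. For $k<m$ define
$$
U_k(s)=h^{-1}\mathbb E_{t_k}[d_k(s)\,\iota(Y_{k+1})],\qquad e_k(s)=d_k(s)-\langle U_k(s),\iota(Y_{k+1})\rangle,
$$
and put
$$
\bar U^2=h\sum_{k,s}|U_k(s)|^2,\qquad\delta_{m,r}^2=\sum_{k,s}\mathbb Ee_k(s)^2.
$$
Orthogonality of martingale differences gives, for $\pi\in\Pi_m$,
$$
\|\bar U\|_2\le c_0,\qquad(\Gamma D_\pi)^{[r]}=h\sum_k\mathbb EU_k(s_k),\qquad|\Gamma D_\pi-(\Gamma D_\pi)^{[r]}|\le\delta_{m,r}. \tag{4.3}
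$$

**Lemma 4.2.** We have $\lim_{r\to\infty}\limsup_{m\to\infty}\delta_{m,r}=0$.

*Proof.* Let $\mathcal L_{m,r}$ be the space of sums $\sum_k\langle U_k',\iota(Y_{k+1})\rangle$ with $U_k'\in L^2(\mathcal F_{t_k};\mathbb R^r)$. Then $\sum_k\mathbb Ee_k(s)^2$ is the squared distance from $D_1(s)$ to $\mathcal L_{m,r}$.

Every centered variable in $L^2(\mathcal F_1)$ is a sum of stochastic integrals with respect to $B$ and $\widetilde N$ [7, Theorem III.4.34]. Hence the variables $G\,(I_{t'}(\varphi_j)-I_t(\varphi_j))$, with $G$ bounded and $\mathcal F_t$-measurable, span a dense subspace of the centered variables. Rounding $t$ and $t'$ up to the grid shows that each of them lies within $O(\sqrt h)$ of $\mathcal L_{m,r}$ once $r\ge j$. ∎

**Definition 4.1.** Let $\mathcal K\subset\mathbb H$ be the set of all limits of $\Gamma R_{\pi_j}$ along sequences in $\Pi$ with $\rho(\pi_j)\to0$.

**Lemma 4.3.**

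(a) The set $\mathcal K$ is nonempty and compact. If $\rho(\pi_j)\to0$, then along a subsequence $\Gamma R_{\pi_j}$ and $\Gamma D_{\pi_j}$ converge to the same point of $\mathcal K$.

(b) For each $f\in\mathcal K$ there are $\pi_n\in\Pi_{m_n}$ with $\sqrt{T_n}\,\rho(\pi_n)\to0$ and $\Gamma R_{\pi_n}\to f$.

(c) For any sequence as in (b), $\sqrt T(\widehat P_NR^n_{\pi_n}-V)-\xi_n(f)\to0$ in $L^1$.

*Proof.* (a) Each $\pi$ can be embedded in arbitrarily fine grids without changing $D_\pi$. By (4.3) and Lemma 4.2, the set $\{\Gamma D_\pi:\pi\in\Pi\}$ is totally bounded. If $\rho(\pi_j)\to0$, then $A_{\pi_j}\to0$ in $L^1$, hence in $L^2$ by Lemma 4.1. Therefore $\Gamma R_{\pi_j}-\Gamma D_{\pi_j}\to0$. Finally, $\mathcal K$ is closed by a diagonal argument.

(b) Choose $\pi_n'\in\Pi$ with $\rho(\pi_n')\le1/T_n$ and $\Gamma R_{\pi_n'}\to f$. Then choose $\pi_n\in\Pi_{m_n}$ with $\mathbb E(R_{\pi_n'}-R_{\pi_n})^+\le\eta_n+1/T_n$. We obtain $\rho(\pi_n)\le\eta_n+2/T_n$. Since $\mathbb ER_{\pi_n}\le V$, we also have $\mathbb E|R_{\pi_n'}-R_{\pi_n}|\le2\eta_n+3/T_n$. This difference is dominated by $2F$, so it tends to zero in $L^2$.

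(c) Let $\pi\in\Pi_m$ and $G=\sum_k\langle U_k(s_k),\iota(Y_{k+1})\rangle$. Then $\mathbb E[G\mid Y_{k+1}]=\langle\mathbb EU_k(s_k),\iota(Y_{k+1})\rangle$, so $G^{(1)}=m\langle(\Gamma D_\pi)^{[r]},\iota\rangle$. Apply the second bound in (2.2) to $G$ and the first to $D_\pi-G$. Together with (4.3), this gives
$$\|\sqrt T\,\widehat P_ND_\pi-\xi_n(\Gamma D_\pi)\|_2\le c_0/\sqrt T+2\delta_{m,r}.$$
By Lemma 4.2, the left side tends to zero uniformly in $\pi\in\Pi_m$. It remains to note that $\Gamma D_{\pi_n}\to f$ and
$$\mathbb E|\widehat P_NR^n_{\pi_n}-V-\widehat P_ND_{\pi_n}|\le\rho(\pi_n)+\eta_n.\qquad∎$$

### 4.2 Limit law of the value

Fix a dense sequence $(f_l)$ in $\mathcal K$, and put $\Xi_j=\max_{l\le j}\xi(f_l)$ and $\Xi=\sup_l\xi(f_l)$. Below, $R_\sigma$, $D_\sigma$ and $A_\sigma$ are evaluated at the modes $\sigma_k(Z)$ of the fitted rule, on the path with pieces $Z_{1:m}$.

**Theorem 4.1.** Assume (HFLT), (E) and (D), and let $N\le n$ with $T=Nh\to\infty$. Then $\mathbb E\Xi<\infty$,
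$$
\sqrt T(\widehat V_N-V)\leadsto\Xi,\qquad\text{and}\qquad\sqrt T\,\mathbb EA_\sigma\to0.
$$
If $\mathcal K=\{f^*\}$, then $\sqrt T(\widehat V_N-V)-\xi_n(f^*)\to0$ in $L^1$.

*Proof.* We combine a pathwise lower bound with a matching upper bound in expectation.

*Step 1: the lower bound.* Put $G_n=\sqrt T(\widehat V_N-V)$. For each $l$, take strategies $\pi_n^l$ for $f_l$ as in Lemma 4.3(b). By (2.1) and Lemma 4.3(c),
$$
G_n\ge G_{n,j}:=\max_{l\le j}\sqrt T(\widehat P_NR^n_{\pi_n^l}-V)=\max_{l\le j}\xi_n(f_l)+o_{L^1}(1). \tag{4.4}
$$
Thus $G_{n,j}\leadsto\Xi_j$ and $\mathbb EG_{n,j}\to\mathbb E\Xi_j$.

Since $|\mathbb E\widehat V_N-\mathbb ER_\sigma|\le\eta_n$, Lemma 4.1 yields
$$
\mathbb EG_n=\sqrt T(\mathbb ER_\sigma-V)+o(1)=\sqrt T\,\mathbb ED_\sigma-\sqrt T\,\mathbb EA_\sigma+o(1). \tag{4.5}
$$
In particular $\liminf\mathbb ER_\sigma\ge V$.

The rule $\sigma$ is also a rule for the exact payoffs on the grid, and their value is at most $V$. Theorem 3.2 therefore gives $\limsup\mathbb EG_n\le10\|F\|_2\sqrt{\log M}$. This bounds every $\mathbb E\Xi_j$, so $\mathbb E\Xi<\infty$.

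*Step 2: reduction to finitely many coordinates.* Fix $r$, and put $x_n=(\xi_n(\varphi_j))_{j\le r}$. Since $\sigma_k$ is symmetric in the pieces after $k$,
$$
\mathbb ED_\sigma=\sum_{k<m}\mathbb E\,\frac1{N-k}\sum_{i>k}d_k(\sigma_k;Z_{1:k},Z_i).
$$
Insert $d_k=\langle U_k,\iota\rangle+e_k$. For a fixed mode $s$, the variables $e_k(s;Z_{1:k},Z_i)$, $i>k$, are i.i.d. and centered given $Z_{1:k}$. Summing over the possible values of $\sigma_k$, we bound their total contribution by
$$\sum_{k,s}\frac{\|e_k(s)\|_2}{\sqrt{N-m}}\le\delta_{m,r}\sqrt{\frac M{T-1}}.$$

The remaining term is $\sum_k\mathbb E\langle U_k(\sigma_k),\bar\iota_k\rangle$, where $\bar\iota_k=(N-k)^{-1}\sum_{i>k}\iota(Z_i)$. We have $\bar\iota_0=hx_n/\sqrt T$ and
$$\mathbb E|\bar\iota_k-\bar\iota_0|^2=\frac{rhk}{N(N-k)}\le\frac{rh^2}{(T-1)^2}.$$
By (4.3), replacing every $\bar\iota_k$ by $\bar\iota_0$ costs at most $c_0\sqrt r/(T-1)$. With $U_\sigma=h\sum_kU_k(\sigma_k)$, we conclude that
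$$
\sqrt T\,\mathbb ED_\sigma\le\mathbb E\langle x_n,U_\sigma\rangle+\sqrt M\,\delta_{m,r}+o(1). \tag{4.6}
$$

*Step 3: perturbed control problems.* Fix $\lambda>0$. For $x\in\mathbb R^r$, consider the grid problem with payoffs
$$\lambda g_{t_k}(s,s')+h\langle x,U_k(s')\rangle,\qquad U_m:=0.$$
It has the envelope $\lambda F+|x|\bar U$, whose $L^2$ norm is bounded in $n$. Denote its value by $V_m^x$ and its estimator (2.1) by $\widehat V_N^x$, and put $\Delta_n(x)=\widehat V_N^x-V_m^x$.

The bound in Theorem 3.2 does not depend on $m$. Hence $\mathbb E|\Delta_n(x)|\to0$ for each $x$. Moreover, $\Delta_n$ is Lipschitz with constant $\widehat P_N\bar U+c_0$. For a finite set $\mathcal X\subset\mathbb R^r$, it follows that
$$
\mathbb E|\Delta_n(x_n)|\le\sum_{x\in\mathcal X}\mathbb E|\Delta_n(x)|+2c_0\|\operatorname{dist}(x_n,\mathcal X)\|_2.
$$
The vectors $x_n$ converge in law, together with their second moments, to $x_\infty=(\xi(\varphi_j))_{j\le r}$. Letting $n\to\infty$ and then enlarging $\mathcal X$ gives $\mathbb E|\Delta_n(x_n)|\to0$.

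By (4.3), $V_m^x\le\lambda V+\Psi_\lambda(x)$, where
$$\Psi_\lambda(x)=\sup_{\pi\in\Pi}\{\langle x,(\Gamma D_\pi)^{[r]}\rangle-\lambda\rho(\pi)\}.$$
This function does not depend on $n$, is $c_0$-Lipschitz and vanishes at zero. By Lemma 4.3(a), it decreases to $\max_{f\in\mathcal K}\langle x,f^{[r]}\rangle$ as $\lambda\to\infty$.

Applying (2.1) to the perturbed problem gives
$$\langle x,\widehat P_NU_\sigma\rangle+\lambda\widehat P_NR_\sigma\le\widehat V_N^x\qquad\text{for all }x.$$
Take $x=x_n$, which is a symmetric function of the pieces. Then
$$
\mathbb E\langle x_n,U_\sigma\rangle=\mathbb E\langle x_n,\widehat P_NU_\sigma\rangle\le\mathbb E\Psi_\lambda(x_n)+\lambda(V-\mathbb ER_\sigma)+o(1).
$$
Let $n\to\infty$, using Step 1, and then let $\lambda\to\infty$. We obtain
$$\limsup_n\mathbb E\langle x_n,U_\sigma\rangle\le\mathbb E\sup_l\xi(f_l^{[r]})\le\mathbb E\Xi.$$
The last inequality holds because $\xi(f^{[r]})=\mathbb E[\xi(f)\mid x_\infty]$. Letting $r\to\infty$ in (4.6) now gives
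$$\limsup_n\sqrt T\,\mathbb ED_\sigma\le\mathbb E\Xi. \tag{4.7}$$

*Step 4: conclusion.* By (4.4), (4.5) and (4.7),
$$
\limsup_n\big\{\mathbb E(G_n-G_{n,j})+\sqrt T\,\mathbb EA_\sigma\big\}\le\mathbb E\Xi-\mathbb E\Xi_j.
$$
Both $G_n-G_{n,j}$ and $A_\sigma$ are nonnegative, and the right side tends to zero as $j\to\infty$. Hence $\sqrt T\,\mathbb EA_\sigma\to0$ and $\lim_j\limsup_n\mathbb E|G_n-G_{n,j}|=0$. Since $G_{n,j}\leadsto\Xi_j$ and $\Xi_j\uparrow\Xi$, we get $G_n\leadsto\Xi$. If $\mathcal K$ is a single point, take $j=1$. ∎

To discuss efficiency, let $f\in\mathbb H$ have a bounded jump component. For small $\theta$, the stochastic exponential $\Lambda^\theta$ of $\theta I(f)$ is the density process of another Lévy law. Under this law, $B$ has drift $\theta f^c$ and the Lévy measure is $(1+\theta f^J)\nu$. Let $V(\theta,f)$ be the corresponding value. We call $V$ *pathwise differentiable* if $\theta\mapsto V(\theta,f)$ is differentiable at zero for every such $f$.

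**Corollary 4.1.** Assume (HFLT), (E) and (D). The value is pathwise differentiable if and only if $\mathcal K$ is a single point $f^*$. In that case
$$\sqrt{T_n}(\widehat V_n-V)\leadsto N(0,|f^*|^2),$$
and $\widehat V_n$ is regular and efficient relative to these submodels, even among estimators that use the continuous record.

*Proof.* The equation $d\Lambda_t^\theta=\theta\Lambda^\theta_{t-}\,dI_t(f)$ and the Itô isometry give
$$\|\Lambda_1^\theta-1-\theta I_1(f)\|_2^2=e^{\theta^2|f|^2}-1-\theta^2|f|^2.$$
By (E), it follows that
$$V(\theta,f)=V+\sup_\pi\{\theta\langle\Gamma R_\pi,f\rangle-\rho(\pi)\}+O(\theta^2).$$
Near-maximizers have regret $O(|\theta|)$. By Lemma 4.3(a), the right and left derivatives at zero are therefore the maximum and the minimum of $\langle\cdot,f\rangle$ on $\mathcal K$. The admissible directions $f$ are dense in $\mathbb H$, which proves the equivalence.

The expansion of $\Lambda^\theta_1$ also shows that the law of a unit-length block is differentiable in quadratic mean, with score $I_1(f)$. If $\mathcal K=\{f^*\}$, the efficient influence function for i.i.d. unit blocks is thus $I_1(f^*)$. By Theorem 4.1, $\widehat V_n$ is asymptotically linear with this influence function, since an incomplete last block is negligible. This is equivalent to regularity and efficiency [19, Lemma 25.23]. ∎

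### 4.3 Regret and confidence intervals

**Theorem 4.2.** Assume (HFLT), (E) and (D). If $2N\le n$ and $\liminf N/n>0$, then
$$\sqrt{T_n}\;\mathbb E\rho(\widehat\pi_N)\to0.$$

*Proof.* Let $A=A_{\widehat\pi_N}\ge0$, so that $\mathbb E\rho(\widehat\pi_N)=\mathbb EA$. Take $L$ from Theorem 3.1. By (4.1), $A$ is a sum of integrable terms, each a function of one vector $(Y_{1:k},s_{k-1},s_k)$. Hence $\mathbb E[LA]=\mathbb EA_\sigma$.

Let $\Omega_n=\{L<1/2\}$. Since $\chi\ge1/6$ on $[0,1/2]$, (3.2) gives $\mathbb P(\Omega_n)\le192\log M/T$. Therefore
$$
\sqrt T\,\mathbb EA\le2\sqrt T\,\mathbb E[LA]+\sqrt T\,\mathbb E[A\mathbf 1_{\Omega_n}]
\le2\sqrt T\,\mathbb EA_\sigma+\sqrt{192\log M}\;\|A\mathbf 1_{\Omega_n}\|_2.
$$
The first term tends to zero by Theorem 4.1. Given the data, $\widehat\pi_N$ belongs to $\Pi$, so the second term tends to zero by the uniform integrability in Lemma 4.1. ∎

The learned strategy can therefore replace an optimal one at the scale of the sampling error. Fix $\gamma\in(0,1)$, an integer $b\ge2$ and a number $\kappa\ge0$. Compute $\widehat\pi_N$ from the first $2N$ increments, where $N=\lfloor\gamma n/2\rfloor$. From the remaining increments form $b$ consecutive batches of size $N'=\lfloor(n-2N)/b\rfloor$. With the learning sample held fixed, put
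$$
\widehat J_i=\widehat P^{(i)}_{N'}R^n_{\widehat\pi_N}+\frac{\kappa\,\zeta_i}{\sqrt{N'h}},\qquad i=1,\dots,b.
$$
Here $\widehat P^{(i)}_{N'}$ is the permutation average over batch $i$. The $\zeta_i$ are independent standard normal variables, which serve only to exclude a zero variance. Let $\bar J$ and $\widehat S$ be the sample mean and the sample standard deviation of the $\widehat J_i$.

**Theorem 4.3.** Assume (HFLT), (E) and (D). If $\kappa>0$, or if $0\notin\mathcal K$, then
$$\sqrt b\,(\bar J-V)/\widehat S\leadsto t_{b-1},\qquad\widehat S=O_p(T_n^{-1/2}).$$
Consequently the interval $\bar J\pm t_{b-1,1-\alpha/2}\,\widehat S/\sqrt b$ covers $V$ with probability tending to $1-\alpha$.

*Proof.* First replace $\widehat\pi_N$ by strategies $\pi_n\in\Pi_{m_n}$ that do not depend on the data and satisfy $\sqrt{T_n}\,\rho(\pi_n)\to0$. By Lemma 4.3(a), every subsequence has a further subsequence along which $\Gamma R_{\pi_n}\to f$ for some $f\in\mathcal K$.

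Apply Lemma 4.3(c) to each batch. Along this subsequence, the variables $\sqrt{N'h}(\widehat J_i-V)$ converge jointly to independent $N(0,|f|^2+\kappa^2)$ variables. Their variance is positive, so the Student ratio converges to $t_{b-1}$, whatever $f$ is. This proves both assertions for $(\pi_n)$.

By Theorem 4.2, every subsequence has a further subsequence along which $\sqrt{T_n}\,\rho(\widehat\pi_N)\to0$ almost surely. For each $n$, the batches are independent of the learning sample. Conditioning on that sample and using dominated convergence completes the proof. ∎

### 4.4 Lower bounds

The order of the regret bound in Theorem 3.2 is optimal in the worst case, and Theorem 4.2 admits no universal improvement. Part (b) uses the random-parameter method of Antos and Lugosi [1].

**Proposition 4.1.** The following hold for learning procedures that may use the continuous record.

(a) For each $M\ge2$ there is a problem with $M$ modes and rewards in $[0,1]$ with this property. For every record length $T$ and every procedure, some compound Poisson process has $\mathbb E\rho(\widehat\pi)\ge c\min\{1,\sqrt{(\log M)/T}\}$. The constant $c>0$ is universal.

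(b) There is a stopping problem with two exercise dates and rewards in $[0,1]$ with this property. For all $T_n\to\infty$, all positive $a_n\to0$ and all procedures $\widehat\pi_n$, some compound Poisson process has $\limsup_n\sqrt{T_n}\,\mathbb E\rho(\widehat\pi_n)/a_n=\infty$.

*Proof.* Use real jump sizes $y_1,y_2,\dots$ that are linearly independent over the rationals. An increment then determines the number of jumps of each size.

(a) A mode $j\le M$ is chosen at time 0 and cannot be changed. It pays 1 if a jump $y_j$ occurs in $(0,1]$. Under $P_0$, all $M$ intensities equal 1. Under $P_j$, the $j$th equals $1+\theta$, where $\theta^2=\min\{1,\log M/(8T)\}$.

On the record, the chi-square divergence of $P_j$ from $P_0$ is $e^{\theta^2T}-1\le M^{1/8}-1\le M/16$. By the Cauchy–Schwarz inequality, the chosen mode $\widehat s$ satisfies
$$
\frac1M\sum_jP_j(\widehat s=j)\le\frac1M+\frac1M\sum_j\sqrt{\frac M{16}P_0(\widehat s=j)}\le\frac34.
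$$
A wrong choice loses $e^{-1}(1-e^{-\theta})$, which proves (a).

(b) The exercise dates are $1/2$ and 1. On $E_j=\{X_{1/2}-u=y_j\}$, put $G_{1/2}=\exp(-2^{-j-1})$, and let $G_1$ be the indicator that no jump $y_j$ occurs in $(1/2,1]$. Outside $\bigcup_jE_j$, both payoffs vanish.

Choose increasing $n_j$ with $a_{n_j}\le8^{-j}$, and put $\theta_j=\frac12(1+T_{n_j})^{-1/2}$. For $\omega\in\{-1,1\}^{\mathbb N}$, give $y_j$ the intensity $2^{-j}(1+\omega_j\theta_j)$. Then $\mathbb P(E_j)\ge c2^{-j}$. On $E_j$ the correct decision is determined by $\omega_j$, and a wrong decision loses at least $c2^{-j}\theta_j$.

Let $\alpha_j(\omega)$ be the conditional probability, given $E_j$, that $\widehat\pi_{n_j}$ decides wrongly. Given $E_j$, the law of the new path up to time $1/2$ does not depend on $\omega$. Flipping $\omega_j$ changes the law of the record by a Kullback–Leibler divergence of at most $8\cdot2^{-j}\theta_j^2T_{n_j}\le2^{1-j}$.

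Hence the average of $\alpha_j$ over independent fair signs tends to $1/2$. By the reverse Fatou lemma, some $\omega$ has $\limsup_j\alpha_j(\omega)\ge1/2$. For this $\omega$, the expected regret at $n_j$ is at least $c^24^{-j}\theta_j\alpha_j(\omega)$, which proves (b). ∎

## 5 Examples

### 5.1 American and Asian-type options

**Proposition 5.1.** Let $X$ be any Lévy process in $\mathbb R^d$. Consider optimal stopping of
$$G_t=\Phi\Big(t,X_t,\int_0^t\psi(X_v)\,dv\Big),\qquad0\le t\le1,$$
where $\Phi$ and $\psi$ are bounded and Lipschitz. Form the working payoffs with left Riemann sums. Then (E) holds and $\eta_n=O(\sqrt{h_n})$. Thus (D) holds whenever $nh_n^2\to0$.

*Proof.* Condition (E) holds because $\Phi$ is bounded. A jump of norm greater than 1 occurs in $[0,h]$ with probability $O(h)$. The rest of $X_v-u$ has second moment $O(h)$ for $v\le h$. Hence
$$\sup_{v\le h}\mathbb E(|X_v-u|\wedge1)=O(\sqrt h).$$
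Let $\tau$ be the stopping time of a strategy in $\Pi$, and round it up to the sampling grid to obtain $\tau'$. Independence of increments gives $\mathbb E|G_{\tau'}-G_\tau|=O(\sqrt h)$, uniformly in $\tau$.

The largest Riemann-sum error is at most $\int_0^1|\psi(X_v)-\psi(X_{h\lfloor v/h\rfloor})|\,dv$. Its mean is also $O(\sqrt h)$. ∎

This covers finite-maturity basket puts, with payoff $e^{-ct}(K-\sum_ie^{X^i_t})^+$, in every exponential Lévy model. No moment condition or knowledge of the exercise boundary is needed.

**Remark 5.1.** The limit in Theorem 4.1 need not be normal. Let $X$ be a standard Brownian motion, $G_t=X_t$ and $nh_n^2\to0$. Every stopping time is optimal, and $\Gamma G_\tau=\mathbb E\tau$. Hence $\mathcal K=[0,1]$, and $\Xi$ is the positive part of a standard normal variable. Theorem 4.3 with $\kappa>0$ still gives asymptotically exact coverage.

### 5.2 Default-related rewards

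Let $\tau_0$ be any default time that is a stopping time, and let $\psi$ be bounded and Borel. Consider abandoning an activity whose accumulated reward is
$$G_t=\int_0^{t\wedge\tau_0}e^{-cv}\psi(v,X_v)\,dv.$$
This payoff is Lipschitz in $t$. With a continuous record and $g^n=g$, we have $\eta_n=O(h_n)$. The results of Sections 4.2 and 4.3 then hold for every Lévy process under (HFLT) and $T_nh_n^2\to0$. With discrete data, (D) also requires control of the errors made in approximating the integral and in detecting $\tau_0$.

### 5.3 Dividends up to ruin

Let $X$ be a real surplus process. Dividends are paid at the audit dates, in multiples of a unit $a>0$, and at most $M-2$ units are paid in total. The mode is the number $s$ of units paid so far, or the absorbing ruin mode.

If $X_t<as$ at an audit date, the only allowed move is to ruin, with payoff zero. Otherwise the insurer may move to any $s'\ge s$ with $as'\le X_t$, and receives $e^{-ct}a(s'-s)$, where $c\ge0$. Thus the dividends reduce the surplus and affect ruin.

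Here (E) holds with $F=\min\{aM,\sup_{t\le1}X_t^+\}$, and $\eta_n=0$. The results of Sections 4.2 and 4.3 therefore hold for every Lévy process under (HFLT) alone. The comparison class contains all strategies, including those that are not of barrier type.

If dividends are paid and ruin is checked at every sampling time, Theorem 3.2 still applies to the resulting grid problem. The limit theorems do not cover that case, because moves can then be forced at a growing number of dates.

## 6 Concluding remarks

Under (HFLT), (E) and (D), quasi-processes support inference on the optimal value over all adapted strategies, although they do not approximate the rewards of these strategies uniformly. The reason is visible in (3.5). The current mode carries at most $\log M$ units of information about the data, and symmetry spreads this information evenly over the unused increments.

The limit theorems hold for each fixed law and are not asserted uniformly. Proposition 4.1(a) shows that Theorem 4.2 cannot be uniform. We have studied values and regrets, not the limit law of an exercise boundary. Extending the limit theory to infinite horizons, to a continuum of modes and to continuously monitored ruin caused by the control remains open, as does efficient computation for structured payoffs.
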